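# Deduction, Not Dimension: The Sample Complexity of Gradient Descent for State Tracking in Wide Matrix-State Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering the transition table of an automaton with $K$ states and $K$ symbols takes about $K^2\log K$ random transitions. In experiments, gradient-trained recurrent models scale better than this on group automata, and fail on random automata even after the table is covered. We prove such a dichotomy, with a matching lower bound on groups, for a selective state-space model with a matrix state, Gaussian initialization and square loss.

First, for plain gradient descent with polynomially small targets and fixed sequence lengths, the sample exponent at polynomial width is $3/2$ for every group of order $K$. With $K^{3/2+\epsilon}$ transitions a large enough polynomial width tracks exactly, and with $K^{3/2+o(1)}$ the accuracy vanishes at every iterate. Second, on a random automaton the same algorithm fits its sample and still fails with $K^{j+\gamma}$ transitions, for every integer $j\ge2$, every $\gamma\in(1/2,2/3)$ and sequence length at least $3j-1$. Third, at infinite width we determine what is learned on a group. A logit can be nonzero only if its equation follows from the training equations by the group axioms, and under small steps every such logit becomes positive. In that limit we obtain lower bounds valid for all step sizes, target scales and numbers of epochs: $K^{3/2-o(1)}$ on symmetric groups and $K^{4/3-o(1)}$ on all groups.

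**Keywords:** sample complexity, gradient descent, state tracking, state-space models, random groups

## 1. Introduction

A selective state-space model (SSM) lets each input symbol choose the matrix that acts on the hidden state. This suffices to represent any finite automaton, so the remaining question is how much data training needs. The paper *Structure, Not Size* (Anonymous; below, SNS) puts the cost of empirical risk minimization at $\Theta(K^2\log K)$ transitions and reports that gradient training departs from this rate in both directions. On group automata its cost grows more slowly, with a fitted exponent near 1.6. On random automata it fits the sample without generalizing, well beyond coverage. The central open problem of SNS is a sample lower bound for plain gradient descent, of the form $\Omega(K^\alpha\log K)$ with $\alpha<2$ on groups, together with a separation of group targets from random ones.

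Information theory cannot give an exponent above 1, because about $K\log K$ random entries determine a group table (Balister et al., 2026). A stronger bound has to follow the optimizer through arbitrarily many passes over one sample.

We do this for the matrix-state parametrization that SNS uses to construct its group trackers, and we find that training performs deductions. Read each labeled prefix as an equation between a product of symbols and a state. A gradient step solves such an equation for one of its letters and substitutes the result. A product of wide Gaussian matrices has appreciable trace only if its letters cancel. A logit is therefore governed by the shortest derivation of its equation from the training equations. On a group every derivation is sound, and short ones appear at about $K^{3/2}$ transitions. On a random automaton the same rules are unsound, and a false derivation can be shorter than every true one.

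**Contributions.**

- **A tight sample exponent (Section 3).** With small targets and polynomial width, plain gradient descent can learn every group automaton from $K^{3/2+\epsilon}$ transitions and learns none from $K^{3/2+o(1)}$. For this algorithm, this gives the requested bound with $\alpha=3/2$.
- **Failure beyond coverage (Section 4).** On random automata the same algorithm reaches zero training loss and vanishing test accuracy, in windows of arbitrarily large polynomial sample size.
- **A word-problem account (Section 5).** At infinite width and on group targets, what can be learned is exactly the set of consequences of the sample. This yields lower bounds that allow any step sizes, minibatches, momentum and weight decay.
- **A separation from vector states (Section 6).** With a vector state, the infinite-width model needs full coverage even on groups.

All results about training concern dense transitions and square loss. They do not cover the narrow, Adam-trained models in the experiments of SNS (Section 8).

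## 2. Setup

**The learning problem.** The alphabet $\Sigma$ and the state set $Q$ have size $K$, and each symbol $g$ acts by a permutation $\pi_g$ of $Q$. We write $s(w)$ for the state reached from the start state $s_0$ on the word $w$. In a *group automaton*, $Q=\Sigma=G$ and $s(w)$ is the product of the letters of $w$. In a *random automaton*, the $\pi_g$ are independent and uniform.

**The model.** The weights $Z$ are real $d\times d$ matrices $X_g$ for $g\in\Sigma$ and $Y_q$ for $q\in Q$. The state starts at $H_0=I$ and follows $H_i=H_{i-1}X_{g_i}$. After the word $w$ it equals the product $X_w$, and the logit of label $q$ is
$$f(w,q)=\operatorname{tr}(X_wY_q^\top),\qquad \operatorname{tr}=\tfrac1d\operatorname{Tr}.$$
This is a selective linear recurrence of hidden dimension $d^2$ with a linear readout. We call $d$ the width. A prediction is *correct* if $s(w)$ is the unique maximizer of $f(w,\cdot)$. We write $f_N$ for the logits after $N$ training steps.

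**Data.** The sample consists of $n$ sequences of length $T$, labeled at every position, so it has $m=nT$ transitions. A *training prefix* is a nonempty prefix $w$ of a sampled sequence, and $\mu_w$ is its multiplicity. With target scale $\lambda>0$, the loss is
$$\mathcal L=\sum_w\mu_w\mathcal L_w,\qquad \mathcal L_w=\tfrac12\sum_{q\in Q}\big(f(w,q)-\lambda\mathbf 1[q=s(w)]\big)^2 .$$

**The training presentation.** Introduce letters $x_g$ and $y_q$, and write $x_w$ for the product of the $x$-letters along $w$. The sample presents a group
$$\Gamma=\big\langle\, x_g,\ y_q\ \big|\ x_wy_{s(w)}^{-1}\ \text{ for every training prefix } w\,\big\rangle .$$
Let $\operatorname{Area}(w,q)$ be the least number of conjugates of these relators and their inverses whose product is $x_wy_q^{-1}$ in the free group. It is finite exactly when $x_w=y_q$ in $\Gamma$. For a group automaton, $x_g,y_g\mapsto g$ defines a homomorphism $\Gamma\to G$, so
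$$\operatorname{Area}(w,q)=\infty\quad\text{whenever } q\ne s(w).\tag{1}$$

**Standing assumptions.** Assumptions (A1) and (A2) hold throughout. Assumption (A3) is used only in Sections 3 and 4.

(A1) *Uniform passive sampling.* Symbols are independent and uniform, and $T\ge2$ is fixed.

(A2) *Gaussian initialization.* All weight entries are independent $\mathcal N(0,1/d)$.

(A3) *Plain gradient descent with small targets.* The update is $Z^{k+1}=Z^k-\eta d\,\nabla\mathcal L(Z^k)$ with $\eta=1/(2(T+1)m)$. Moreover $m\ge K$, $\lambda\le(mK)^{-3}$ and $d\ge K^3/\lambda$.

"With high probability" means with probability $1-o(1)$ as $K\to\infty$, uniformly over groups of order $K$. A *fresh* word is uniform and independent of everything else. Under (A3), with high probability the weights converge and the training loss tends to zero, whatever the target (Lemma 10). We write $N=\infty$ for the limit.

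## 3. At polynomial width the sample exponent on groups is 3/2

**Theorem 1 (Upper bound)** *Fix $\epsilon>0$ and a test length $t$. There is a constant $C=C(\epsilon,T,t)$ such that the following holds under (A1)–(A3) for every group automaton. If*
$$m\ge K^{3/2+\epsilon},\qquad \lambda\le m^{-C},\qquad d\ge\lambda^{-C},$$
*then with high probability the prediction is correct on every word of length $1,\dots,t$, at every step $C\le N\le\infty$.*

*Proof sketch (full proof in Appendix C).* A logit of area $a$ is positive and of order $\lambda^a$, up to powers of $m$. Above $K^{3/2+\epsilon}$ transitions, every true equation of length at most $t$ has bounded area. By (1), the wrong logits are of smaller order. ∎

The test length may exceed the training length, and the algorithm uses no knowledge of $G$.

**Theorem 2 (Lower bound)** *Assume (A1)–(A3), $m\le K^{3/2+o(1)}$ and $d\le K^{O(1)}$. For every group automaton, with high probability the prediction on a fresh two-letter word is incorrect at every step $0\le N\le\infty$.*

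*Proof sketch (full proof in Appendix C).* A fresh equation has no derivation of bounded area. Over the whole of training, its logits then move by much less than their random initial spread. ∎

Theorem 2 covers $m=O(K^{3/2}\log K)$. Since it rules out position 2, the all-positions sequence accuracy also tends to zero.

**The exponent does not depend on representation dimension.** It is the same for $\mathbb Z_K$, which has a faithful two-dimensional representation, as for $SL_2(\mathbb F_p)$, whose nontrivial representations have dimension $\Omega(K^{1/3})$. The generalization is also not a kernel effect: the infinite-width tangent kernel is diagonal (Lemma 9) and predicts zero on every unseen word.

## 4. The dichotomy: failure on random automata beyond coverage

**Theorem 3 (Random automata)** *Let the target be a random automaton.*

*(a) If $m=o(K^2)$, every learner is correct on a fresh two-letter word with probability $o(1)$.*

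*(b) Fix an integer $j\ge2$, a number $\gamma\in(1/2,2/3)$ and $T\ge3j-1$. Assume (A1)–(A3) with $m=\Theta(K^{j+\gamma})$, $\lambda\le m^{-14}$ and $d\ge\lambda^{-14}$. With high probability the sample contains all $K^2$ transitions and the training loss tends to zero, yet the prediction on a fresh word of length $3j-1$ is incorrect at every step $5\le N\le\infty$.*

*Proof sketch (full proof in Appendix D).* Part (a) holds because unseen transitions are nearly uniform. For (b), note that two training prefixes with the same label are equal in $\Gamma$, so one can replace the other anywhere in a word. In a random automaton this is sound only at the start of the word. Two replacements at the end of the test word give some label area 5, while the true label has area greater than 5. ∎

One choice of $\lambda$ and $d$ satisfies both Theorem 1 and Theorem 3(b). With the same sample size and hyperparameters, gradient descent then tracks every group exactly and has vanishing sequence accuracy on a random automaton, although a lookup table would be exact on both.

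## 5. A word-problem account

We now drop (A3). A *schedule* is any update of the form
$$Z^{k+1}=\sum_{i\le k}\Big(a_{k,i}Z^i-d\sum_w\eta_{k,i,w}\nabla\mathcal L_w(Z^i)\Big).$$
The real coefficients and $\lambda$ may depend on $K$ and on the sample, but not on $d$ or the initialization. This includes arbitrary step sizes, minibatch orders, momentum and weight decay.

**Theorem 4 (What is learned at infinite width)** *Fix a group automaton, a sample and a schedule. As $d\to\infty$, each logit $f_N(w,q)$ with $w$ nonempty converges in probability to a deterministic limit $F_N(w,q)$.*

*(a) If $x_w\ne y_q$ in $\Gamma$, then $F_N(w,q)=0$ for all $N$.*

*(b) There is $c_T>0$ such that the following holds for full-batch gradient descent with $\lambda\le1$ and step sizes $\eta_k>0$ satisfying $\sum_k\eta_k\le c_T/m$. If $x_w=y_q$ in $\Gamma$, then $F_N(w,q)>0$ for all $N\ge\operatorname{Area}(w,q)$.*

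*Proof sketch (full proof in Appendix E).* By induction, the residuals of wrong labels vanish in the limit. Only substitutions valid in $\Gamma$ are then performed, which gives (a). Under small steps all their coefficients are positive, so derivations cannot cancel, which gives (b). ∎

The sample complexity at infinite width is thus a question about the random group $\Gamma$. Let $\kappa$ be the number of conjugacy classes of $G$.

**Theorem 5 (Thresholds at infinite width)** *Consider a group automaton.*

*(a) If $m\ge45K^{3/2}$, then with high probability, under the steps of Theorem 4(b), the limit logits are correct on each nonempty word for all large enough $N$.*

*(b) Fix $\epsilon>0$ and $t\ge2$. If $m\le K^{3/2-\epsilon}\kappa^{-1/6}$, then with high probability a fresh word $w$ of length $t$ has $F_N(w,q)=0$ for every label $q$, every $N$ and every schedule.*

*Proof sketch (full proof in Appendices E and F).* Part (a) holds because $\Gamma$ collapses onto $G$. Part (b) must exclude derivations of every size. The theory of random triangular groups does not apply directly, because relators drawn from a group table form small spheres, projective planes and tori. We remove the spheres by dropping redundant relators, and the other obstructions by setting $o(K)$ generators to the identity. The resulting quotient satisfies a linear isoperimetric inequality, which reduces all derivations of $w$ to bounded ones. ∎

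For symmetric groups $\kappa=K^{o(1)}$, so the exponents in (a) and (b) match. For every group $\kappa\le K$, so (b) applies up to $K^{4/3-\epsilon}$.

## 6. Separation from vector-state models

Replace $H_0$ and the readouts $Y_q$ by trained row vectors $h,Y_q\in\mathbb R^d$, with logits $hX_wY_q^\top$. Keep (A2), and use any schedule with the factor $d$ removed.

**Proposition 6** *For every permutation automaton, sample and schedule, the infinite-width logits of the vector-state model vanish at every step on every word whose run uses an unobserved transition.*

The proof is in Appendix G. On a group this model therefore needs $\Omega(K^2)$ transitions to have nonzero limit logits on a constant fraction of two-letter words, and full coverage to track exactly. At infinite width, the matrix state lowers the exponent from at least $2$ to at most $3/2$.

## 7. Related work

**Learning algebraic structure.** Mohamadi et al. (2024) prove that kernel methods need a constant fraction of the modular addition table, and that networks of small norm generalize from less. Tian (2025) derives scaling laws for feature emergence. He et al. (2026) and Marchetti et al. (2026) analyze how training on group composition finds irreducible representations. These works do not give matching sample bounds for the iterates of gradient descent. For two-letter words our model is the trace factorization of Huh (2025) with tied factors. Huh (2026) asks for the sample complexity of its flatness-regularized global minimizer, which is a different estimator.

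**Lower bounds for gradient methods.** Giapitzakis et al. (2025) prove statistical-query hardness for semiautomata. Barzilai and Shamir (2026) analyze standard stochastic gradient descent directly on multi-index models. Our bounds concern exact gradients on a reused sample, for targets that this sample already determines.

**Wide networks.** The limits of traces of Gaussian words are due to Voiculescu (1991). Small targets are the lazy scaling of Chizat et al. (2019), although our predictions come from terms beyond the linearization. Chizat et al. (2024) compute the infinite-width dynamics of deep linear networks, a setting close to Section 6.

**Random groups and complexes.** The exponent $3/2$ is the density-one-half transition of Gromov (1993) and Żuk (2003). Antoniuk et al. (2014) prove collapse of random triangular groups at $CK^{3/2}$ relators, and Babson et al. (2011) find the analogous threshold for random 2-complexes. We borrow the link-graph argument from Babson et al., the multiplicity count from Ollivier (2005), the removal of a face from each small sphere from Costa and Farber (2015), and self-correction from Blum et al. (1993). Gowers and Long (2020) use van Kampen diagrams to study partial multiplication tables. Appendix F adds an erasure argument that handles relators planted in an arbitrary finite group.

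## 8. Limitations and open problems

**Model and loss.** We prove nothing about permutation-diagonal transitions, gated recurrent units, Adam or cross-entropy. Cross-entropy puts nonzero residuals on wrong labels, which breaks the proof of Theorem 4(a). We do not claim that $3/2$ explains the exponent fitted in SNS.

**Finite versus infinite width.** Theorems 1, 2 and 3(b) need small targets. The width in Theorem 1 is a large polynomial and the margins are polynomially small, so the guarantee concerns accuracy and not test loss. Theorems 4 and 5 send the width to infinity before the number of steps. A lower bound for all schedules at finite width remains open.

**Remaining gaps.** For cyclic and dihedral groups, the best exponent over all schedules at infinite width is located only in $[4/3,3/2]$. Theorem 3(b) makes no claim outside its windows of sample sizes.

## 9. Conclusion

A wide matrix-state recurrence trained on square loss generalizes by deriving equations from its sample. With small targets and polynomial width, this costs $K^{3/2}$ transitions on every group, up to factors $K^\epsilon$. On a random automaton the same deductions can override a completely observed transition table. Both sides of the dichotomy come from treating the target as a group.

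## Appendix A. Gradient steps rewrite words

Words in the letters $x_g,y_q$ and their inverses are not assumed reduced. The matrix $u(Z)$ is obtained from a word $u$ by reading letters as weights and inverses as transposes.

An *index* is a pair $\alpha=(w,q)$ with $w$ a training prefix. It is *on-target* if $q=s(w)$ and *off-target* otherwise. Let $b_\alpha$ be 1 in the first case and 0 in the second. There are at most $mK$ indices. The *rules* of $\alpha$ solve $x_w=y_q$ for one letter:
$$y_q\to x_w,\qquad x_g\to x_{w'}^{-1}y_qx_{w''}^{-1}\quad\text{for each factorization } w=w'gw''.$$
A rule $z\to v$ may also replace $z^{-1}$ by $v^{-1}$. Differentiating the trace shows that $d$ times the gradient of $f(\alpha)$ in the weight $z$ is the sum of $v(Z)$ over the rules $z\to v$ of $\alpha$. Gradient descent is therefore
$$z(Z^{k+1})=z(Z^k)+\sum_\alpha c_{k,\alpha}\sum_{(z\to v)\in\alpha}v(Z^k),\qquad c_{k,\alpha}=\eta\mu_w\big(\lambda b_\alpha-f_k(\alpha)\big).\tag{2}$$

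Substituting (2) repeatedly expands $u(Z^N)$ into *terms* $c_{k_1,\alpha_1}\cdots c_{k_i,\alpha_i}\,v(Z^0)$. Here $v$ comes from $u$ by applying rules of $\alpha_1,\dots,\alpha_i$, so $|v|\le|u|+iT$. We call $i$ the *degree* of the term and $|c_{k_1,\alpha_1}\cdots c_{k_i,\alpha_i}|\,3^{|v|}$ its *size*. Every sequence of $i\le N$ rule applications occurs as a term, with steps $i-1,\dots,0$.

**Lemma 7 (Sizes)** *Let $\beta=1/(T4^T)$ and let $c$ be any real array.*

*(a) If $\|c\|_1\le\Lambda\le\beta$, the terms of degree at least $i$ have total size at most $4^{|u|}(\Lambda/\beta)^i$.*

*(b) Let $c=c'+c''$ with $\|c'\|_1,\|c''\|_1\le\Lambda\le\beta/2$, and multiply out. The terms of degree at least $i$ with a factor from $c''$ have total size at most $4^{|u|}(2\Lambda/\beta)^i\|c''\|_1/\Lambda$.*

*Proof.* Suppose $\|c\|_1\le\beta$. Let $a_k$ be the largest total size of the expansion of one letter after $k$ steps. Then $a_0=3$, and $a_{k+1}\le a_k+T4^T\sum_\alpha|c_{k,\alpha}|$ as long as $a_k\le4$. Hence $a_k\le4$ for all $k$, and $u$ has total size at most $4^{|u|}$. For (a), apply this to $(\beta/\Lambda)|c|$. For (b), apply it to $\frac{\beta}{2\Lambda}\big(|c'|+\Lambda|c''|/\|c''\|_1\big)$. ∎

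Let $\tau(u)$ count the noncrossing pairings of the positions of $u$ that match each letter with its inverse. It is invariant under rotation of $u$, and it is positive exactly when $u$ is freely trivial.

**Lemma 8 (Traces)** *We have $\mathbb E(\operatorname{tr}u(Z^0)-\tau(u))^2\le C_{|u|}/d^2$. For fixed $L$ and $d\ge K$, with high probability all initial weights have operator norm at most 3, and $|\operatorname{tr}u(Z^0)-\tau(u)|\le K/d$ for all $|u|\le L$.*

*Proof.* This is the standard genus expansion. By Wick's formula, the mean is a sum over ways to glue equally labeled sides of a polygon in pairs. A gluing of Euler characteristic $\chi$ contributes $d^{\chi-2}$, and the spheres are the pairings counted by $\tau$. The variance is a sum over connected gluings of two polygons, each contributing $d^{\chi-4}\le d^{-2}$.

A polynomial $P$ of degree at most $L$ in Gaussians satisfies $\|P\|_r\le(r-1)^{L/2}\|P\|_2$ for $r\ge2$ (Janson, 1997). With $r=L+1$, each word violates the bound with probability $O(K^{-L-1})$, and there are $O(K^L)$ words. Each matrix has norm above 3 with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001). ∎

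**Lemma 9 (Rewriting)** *Let $u=x_wy_q^{-1}$ with $w$ nonempty.*

*(a) The least number of on-target rule applications that make $u$ freely trivial is $\operatorname{Area}(w,q)$.*

*(b) We have $\tau(u)=0$. If $w$ is not a training prefix, no single rule application makes $u$ freely trivial. Otherwise exactly $|w|+1$ do. They all belong to the index $(w,q)$, and each result has $\tau=1$.*

*Proof.* (a) Each application multiplies the word, in the free group, by a conjugate of a relator or its inverse. Conversely, van Kampen's lemma (Lyndon and Schupp, 1977) gives a contractible planar diagram with boundary $u$ and $\operatorname{Area}(w,q)$ faces. While a face remains, some face has an edge on the boundary. Deleting that edge and that face applies one rule to the boundary word. At the end the diagram is a tree, whose boundary is freely trivial.

(b) Applying $z\to v$ at a given position makes $u$ trivial exactly when $v$ is the solution of $u=1$ for that position. Both are reduced words, and a rule determines its index and position. So each position admits only the corresponding rule of $(w,q)$. The result is a rotation of $vv^{-1}$. Since $v$ is reduced, no pair of a noncrossing pairing lies inside $v$ or inside $v^{-1}$, which leaves one pairing. ∎

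## Appendix B. Training with small targets

Assume (A3). Fix integers $A\ge2$ and $t\ge2$, and work on the event of Lemma 8 with $L=\max(T,t)+1+AT$. Constants $C$ depend on $A,T,t$, and $K$ is large. Put
$$\Lambda=m\lambda,\qquad \xi=K/d .$$
By (A3), $mK(\xi+\Lambda^2)=o(\Lambda)$. For $\alpha=(w,q)$ let $\theta_\alpha=|w|+1$ and
$$c^*_{k,\alpha}=\eta\mu_w\lambda b_\alpha(1-\eta\mu_w\theta_\alpha)^k .$$
Since $\eta\mu_w\theta_\alpha\le1/2$, we have $c^*\ge0$ and $\|c^*\|_1\le\Lambda/2$, and $c^*_{k,\alpha}\ge2^{-k}\eta\lambda$ for on-target $\alpha$. Let $c^{\rm off}$ be the off-target part of the array $c$ in (2).

**Lemma 10 (Convergence)** *For every target, $\|c\|_1\le\Lambda$ and $\|c-c^*\|_1\le CmK(\xi+\Lambda^2)$, where the norms run over all steps. The weights converge and the loss tends to zero. For a group automaton, $\|c^{\rm off}\|_1\le CmK(\xi+\Lambda^{A+1})$.*

*Proof.* Suppose inductively that the coefficients of the steps $k<N$ have norm at most $\Lambda$. Fix $\alpha=(w,q)$ and put
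$$e_k=f_k(\alpha)-\theta_\alpha\sum_{i<k}c_{i,\alpha},\qquad \omega_\alpha=|e_0|+\sum_{k<N}|e_{k+1}-e_k| .$$
By Lemma 9(b), $e_k$ is the sum of the traces of the terms of $f_k(\alpha)$, with $\operatorname{tr}$ replaced by $\operatorname{tr}-\tau$ in degrees 0 and 1. The terms of $f_k$ are those of $f_N$ that use only steps before $k$. Each term therefore enters $\omega_\alpha$ once, and Lemmas 7 and 8 give $\omega_\alpha\le C(\xi+\Lambda^2)$.

From (2), $c_{0,\alpha}=\eta\mu_w(\lambda b_\alpha-e_0)$ and
$$c_{k+1,\alpha}=(1-\eta\mu_w\theta_\alpha)c_{k,\alpha}-\eta\mu_w(e_{k+1}-e_k).$$
Summing geometric series gives
$$\sum_{k\le N}|c_{k,\alpha}-c^*_{k,\alpha}|\le\omega_\alpha/\theta_\alpha .\tag{3}$$
The sum of (3) over $\alpha$ is at most $CmK(\xi+\Lambda^2)\le\Lambda/2$, which closes the induction. The weights keep norm at most 4 and $c$ is summable, so the weights converge and all residuals tend to zero.

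Now let the target be a group and let $\alpha$ be off-target. By (1) and Lemma 9(a), terms of $f(\alpha)$ with only on-target factors have $\tau=0$. Replacing $\operatorname{tr}$ by $\tau$ up to degree $A$ and using Lemma 7(b) gives
$$\omega_\alpha\le C(\xi+\Lambda^{A+1}+\Lambda\|c^{\rm off}\|_1).$$
Sum (3) over the off-target indices and use $CmK\Lambda\le1/2$. ∎

**Lemma 11 (Test logits)** *Let $1\le|w|\le t$. Suppose that making $x_wy_q^{-1}$ freely trivial takes at least $i$ rule applications, on-target or not, where $1\le i\le A$. Put*
$$E=\xi\Lambda+\Lambda^{A+1}+\Lambda^{i-1}\|c^{\rm off}\|_1 .$$

*(a) If $\operatorname{Area}(w,q)>A$, then $|f_N(w,q)-f_0(w,q)|\le CE$ for all $N\le\infty$.*

*(b) If $\operatorname{Area}(w,q)=a\le A$ and $\xi\le\Lambda^{A+1}$, then for $a\le N\le\infty$,*
$$f_N(w,q)\ge(2^{-A}\eta\lambda)^a-C(E+mK\Lambda^{a+1}).$$

*Proof.* The term of degree 0 is $f_0(w,q)$, which has absolute value at most $\xi$. Degrees above $A$ contribute at most $C\Lambda^{A+1}$. Replacing $\operatorname{tr}$ by $\tau$ in degrees 1 to $A$ costs $C\xi\Lambda$. Terms with an off-target factor then vanish below degree $i$, so they contribute at most $C\Lambda^{i-1}\|c^{\rm off}\|_1$. The remaining terms vanish below degree $\operatorname{Area}(w,q)$. This proves (a).

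For (b), the remaining terms of degree above $a$ contribute at most $C\Lambda^{a+1}$. In degree $a$, replacing $c$ by $c^*$ costs $C\Lambda^{a-1}\|c-c^*\|_1\le CmK\Lambda^{a+1}$. All these terms are now nonnegative. By Lemma 9(a), one of them has $\tau\ge1$ and uses the steps $a-1,\dots,0$, so it is at least $(2^{-A}\eta\lambda)^a$. Both bounds pass to $N=\infty$ by convergence. ∎

## Appendix C. Proofs of Theorems 1 and 2

The target is a group $G$. A *cell* $(a,b)\in G^2$ has three *slots*, holding $a$, $b$ and $ab$. Any two slots determine the third. The *triangle* of the cell is the word $x_ax_bx_{ab}^{-1}$. Let $S$ be the set of (state, symbol) cells observed at positions $2,\dots,T$.

The substitution $y_q\mapsto x_q$ turns each relator of $\Gamma$ into a product of at most $T-1$ conjugates of triangles of $S$. Conversely, if $m\ge K^{5/4}$, then with high probability every symbol begins some sequence. Each triangle of $S$ then follows from four relators: $x_ax_b=y_ax_b=x_wx_b=y_{ab}=x_{ab}$, where $wb$ is a training prefix with $s(w)=a$.

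A *Bernoulli set* of density $p$ contains each cell independently with probability $p$.

**Lemma 12 (Coupling)** *If $m\ge K^{5/4}$, then $S$ can be coupled with Bernoulli sets of densities $p^-\ge\frac15\min(m/K^2,1)$ and $p^+\le2m/K^2$ so that $S^-\subseteq S\subseteq S^+$ with high probability.*

*Proof.* Give each state an infinite stack of independent uniform symbols. Whenever the state occurs at a position $1,\dots,T-1$, take the next input from its stack. These states are independent and uniform, so each stack is used $\mathrm{Bin}(m',1/K)$ times, where $m'=n(T-1)\in[m/2,m]$.

Let $S^-$ and $S^+$ consist of initial segments of the stacks, with independent Poisson lengths of means $m'/(2K)$ and $2m'/K$. These are Bernoulli sets of densities $1-e^{-m'/(2K^2)}$ and $1-e^{-2m'/K^2}$. Chernoff bounds give the inclusions. ∎

**Lemma 13 (Areas)** *Fix $\epsilon>0$ and $A$. Each statement holds with high probability.*

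*(a) If $m\ge K^{3/2+\epsilon}$, then $\operatorname{Area}(w,s(w))\le C_\epsilon|w|$ for all nonempty $w$.*

*(b) If $m\ge45K^{3/2}$, then $\operatorname{Area}(w,s(w))<\infty$ for all nonempty $w$.*

*(c) If $m\le K^{3/2+o(1)}$, a fresh two-letter word $w$ has $\operatorname{Area}(w,s(w))>A$.*

*Proof.* For (a) and (b) it suffices to derive every triangle, since $x_wy_{s(w)}^{-1}$ follows from $|w|-1$ triangles and one relator. Take independent Bernoulli sets $S_1,S_2,S_3\subseteq S^-$ of density $p^-/3$.

For each $g\in G$, form a graph on $G$ by joining $a$ to $a'=ha$ when $(h,a)\in S_1$ and $(h,ag)\in S_2$. Distinct pairs $(a,a')$ use distinct cells of each set. So the graph contains a binomial random graph with edge probability $\rho=(p^-/3)^2$. The two triangles of an edge give
$$x_a^{-1}x_{ag}=x_{a'}^{-1}x_{a'g}.$$
Call $a$ an *anchor* if $(a,g)\in S_3$. At an anchor the displayed element equals $x_g$. A path of length $D$ from $a$ to an anchor thus derives the triangle of $(a,g)$ from $2D+1$ triangles of $S$.

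(a) We may assume $\epsilon\le1/2$, so $K\rho=\Omega(K^{2\epsilon})$. Run breadth-first search from any vertex. While fewer than $K/8$ vertices are explored, a layer of size $r$ is followed by one of size at least $\min(rK\rho,K)/8$, except with probability $e^{-\Omega(K\rho)}$. So all balls of radius $\lceil1/\epsilon\rceil$ have at least $K/8$ vertices. Any two disjoint sets of that size are joined by an edge, except with probability $4^Ke^{-\rho K^2/64}$. With high probability, all $K$ graphs therefore have an anchor and diameter at most $2\lceil1/\epsilon\rceil+1$.

(b) Now $\rho\ge9/K$. If no component has more than $2K/3$ vertices, there is an empty cut with both sides of size at least $K/3$. This has probability at most $2^Ke^{-2K}$. So with high probability each graph has a component of more than $2K/3$ vertices containing an anchor. Thus for every $g$, the equation $x_ax_g=x_{ag}$ holds in $\Gamma$ for more than $2K/3$ values of $a$. Given $g,g'$, some $a$ satisfies all three of
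$$x_ax_g=x_{ag},\qquad x_{ag}x_{g'}=x_{agg'},\qquad x_ax_{gg'}=x_{agg'}.$$
Hence $x_gx_{g'}=x_{gg'}$.

(c) Adding data only lowers areas, so assume $m\ge K^{5/4}$. Suppose the word with letters $a,b$ has area at most $A$. Substitute $y_q\mapsto x_q$ and count exponents modulo 2. This gives a set of $\ell\le AT$ cells of $S^+$ whose slots, together with the three slots of $(a,b)$, can be matched in pairs holding equal letters.

The matching is a cubic multigraph. Keep only the component of $(a,b)$, and let it have $\ell+1$ vertices. The letters on the $(\ell+3)/2$ edges outside a spanning tree determine all the others, working inward from the leaves. There are $O(1)$ matching patterns, so the expected number of such pairs $(a,b)$ is at most
$$\sum_{\ell\le AT}O\big(K^{(\ell+3)/2}(p^+)^\ell\big)\le K^{3/2+o(1)}=o(K^2).\qquad∎$$

**Proof of Theorem 1.** By Lemma 13(a), there is a constant $A\ge2$ that bounds $\operatorname{Area}(w,s(w))$ for $1\le|w|\le t$. Take the constant of the theorem to be $2A+4$. Then $\xi\le\Lambda^{A+1}$. Use Lemma 11 with $i=1$, so that $E\le CmK\Lambda^{A+1}$ by Lemma 10.

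By (1), every wrong logit is at most $CmK\Lambda^{A+1}$. If the correct label has area $a$, its logit is at least $(2^{-A}\eta\lambda)^a-CmK\Lambda^{a+1}$. Each error, divided by $(2^{-A}\eta\lambda)^a$, is $O(Km^{2A+2}\lambda)=O(1/m)$. So the correct logit is the unique maximum. ∎

**Proof of Theorem 2.** Choose a constant $A\ge2$ with $d\le K^A$, so that $\Lambda^A\le\xi$. By Lemma 13(c) and (1), with high probability $\operatorname{Area}(w,q)>A$ for all $q$. In particular $w$ is not a training prefix, so Lemma 11(a) applies with $i=2$. Together with Lemma 10 it gives, for all $q$ and $N$,
$$|f_N(w,q)-f_0(w,q)|\le CmK\Lambda\xi\le\frac{C}{Kd}.$$

Given $w$ and the initial $X_w$, the initial logits are independent centered Gaussians with common variance $\operatorname{tr}(X_wX_w^\top)/d^2$. By Lemma 8 this is at least $1/(4d^2)$ with high probability. The label $s(w)$ can ever win only if its initial logit is at least the maximum of the others minus $2C/(Kd)$. By symmetry and the bound on the Gaussian density, this has probability $O(1/K)$. ∎

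## Appendix D. Proof of Theorem 3 (random automata)

**Part (a).** Reveal the observed transitions and all transitions from $s_0$, at most $m+K$ in total. Given these, the rest of each $\pi_g$ is a uniform bijection. Let $n_s$ count the symbols that send $s_0$ to $s$, and let $o_s\le K$ count the revealed transitions from $s$. Then $\mathbb E\sum_sn_s^2\le2K$. By Cauchy–Schwarz, the second transition of a fresh word is revealed with probability
$$\mathbb E\sum_s n_so_s/K^2\le\sqrt{2(m+K)}/K=o(1).$$
Only an $o(1)$ fraction of the symbols have more than $K/2$ revealed transitions. In all remaining cases a guess succeeds with probability at most $2/K$.

**Part (b).** Let $w=g_1\cdots g_t$ be the fresh word, with $t=3j-1$. With high probability these *test symbols* are distinct. Call a training prefix *heavy* if exactly $j$ of its positions hold test symbols. By first moments and union bounds, with high probability:

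- every nonempty word of length at most $j$ is a training prefix;
- no sequence has more than $j$ positions holding test symbols;
- at most $K^\gamma\log K$ prefixes are heavy;
- at most $K^{1+\gamma}\log K$ prefixes have exactly $j-1$ such positions.

These events concern only the inputs, which are independent of the automaton. We also use the following fact.

(∗) If a symbol occurs exactly once in $v$ and never in $v'$, then $\Pr[s(v)=s(v')]=1/K$.

*Step 1: every derivation has at least five steps.* Suppose $x_wy_q^{-1}$ is a product of conjugates of words $(x_Py_{q'}^{-1})^{\pm1}$, with $P$ a training prefix and $q'$ arbitrary. Counting $y$-exponents shows that the positive factors outnumber the negative ones by one. Each test symbol must occur in a positive factor. Since $t>2j$, there are at least three positive factors, and so at least five factors.

*Step 2: the true label has area greater than five.* Condition on the inputs. By (∗) and a union bound, with high probability both of the following hold.

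1. No heavy prefix $P$ has $s(P)=s(w)$. Here (∗) uses a test symbol missing from $P$.
2. No heavy prefix that avoids $g_1$ reads a test symbol $g_i$ at the state $s(g_1\cdots g_{i-1})$. Here (∗) uses $g_1$.

Suppose $\operatorname{Area}(w,s(w))=5$. There are three positive prefixes $P_0,P_1,P_2$ and two negative prefixes $M_1,M_2$. Counting exponents, the letters of $P_0P_1P_2$ are a rearrangement of those of $wM_1M_2$, and after renumbering,
$$s(P_0)=s(w),\qquad s(P_1)=s(M_1),\qquad s(P_2)=s(M_2).$$
By item 1, $P_0$ is not heavy. Since $t=3j-1$, the prefix $P_0$ then holds $j-1$ test symbols and $P_1,P_2$ are heavy. Each test symbol occurs exactly once in $P_0P_1P_2$ and never in $M_1M_2$. Say that $P_2$ avoids $g_1$.

The words $P_0,P_1,P_2$ determine $M_1,M_2$ up to $O(1)$ choices, so there are $O(K^{1+3\gamma}\log^3K)$ candidates. Fix one. By (∗), $s(P_1)=s(M_1)$ has probability $1/K$. Take a test symbol $g$ of $P_2$. Among the six words it occurs only in $P_2$ and $w$, once in each. Condition on all permutations except $\pi_g$. If the two occurrences are read at different states, as item 2 requires, the other two equalities prescribe two values of $\pi_g$. This has probability at most $1/(K(K-1))$. The union bound is $O(K^{3\gamma-2}\log^3K)=o(1)$, because $\gamma<2/3$.

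*Step 3: some label has area five.* Write $w=w_3w_2w_1$ with $|w_1|=|w_3|=j$ and $|w_2|=j-1$. Split $\Sigma$ into three nearly equal parts $\Sigma_1,\Sigma_2,\Sigma_3$, with the test symbols in $\Sigma_1$. Reveal the permutations of $\Sigma_1$. With high probability $s(w_2)\ne s_0$, and the set $I=\{s(a):a\in\Sigma_1\}$ has at least $K/5$ elements.

Next reveal the permutations of $\Sigma_2$. Independently for each $b\in\Sigma_2$, with probability at least $1/5$ we have $\pi_b^{-1}(s(w_1))\in I$. In that case there is a two-letter word $v=ab$ with $a\in\Sigma_1$ and $s(v)=s(w_1)$, and $s(w_2v)$ is uniform on $Q\setminus\{s(w_1)\}$. With high probability this produces $\Omega(K)$ words $v$ with distinct values of $s(w_2v)$.

Now reveal the training inputs. With high probability, $\Omega(K^\gamma)$ of these words $w_2v$ are training prefixes. Let $J$ be the set of their labels. There are also, with high probability, $\Omega(K^\gamma)$ training prefixes $w_3v'$ with $v'\in\Sigma_1\Sigma_3$ and distinct last symbols.

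Finally reveal the permutations of $\Sigma_3$. The states $s(v')$ are independent and uniform. One of them lies in $J$, except with probability $\exp(-\Omega(K^{2\gamma-1}))=o(1)$. Since $w_1,v,v'$ are training prefixes,
$$x_{w_3w_2w_1}=x_{w_3w_2v}=x_{w_3v'}=y_{s(w_3v')}$$
holds in $\Gamma$, using $2+2+1$ relators.

*Step 4: conclusion.* Use Lemma 11 with $A=i=5$. We have $\xi\le\Lambda^6$ and $\|c^{\rm off}\|_1\le\|c-c^*\|_1\le CmK\Lambda^2$, so $E\le CmK\Lambda^6$. By Step 2, the true logit is at most $CmK\Lambda^6$. The label of Step 3 has logit at least $(2^{-5}\eta\lambda)^5-CmK\Lambda^6$. This is larger, because $Km^{12}\lambda\to0$.

The loss tends to zero by Lemma 10. For coverage, a Chernoff bound shows that with high probability every state $s$ has $\pi_b^{-1}(s)\in I$ for $\Omega(K)$ symbols $b\in\Sigma_2$. Each transition then occurs at position 3 of a sequence with probability $\Omega(K^{-2})$. Since $n=\Omega(K^{5/2})$, all transitions occur with high probability. ∎

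## Appendix E. Proofs of Theorems 4 and 5(a)

Under any schedule, $u(Z^N)$ expands into finitely many words obtained from $u$ by rules. Their coefficients are polynomials in the earlier residuals $\lambda b_\alpha-f_k(\alpha)$, and each use of a rule of $\alpha$ contributes a residual of $\alpha$ as a factor. By Lemma 8 and induction on $N$, all logits converge in probability. The limit is given by the same expansion, with $\tau$ in place of $\operatorname{tr}$ and with the limit residuals.

For Theorem 4(a), suppose that all off-target limit residuals vanish before step $N$. Then only on-target rules contribute to $F_N$. By Lemma 9(a), $F_N(w,q)=0$ unless $x_w=y_q$ in $\Gamma$. By (1), the off-target limit residuals also vanish at step $N$, which closes the induction.

For Theorem 4(b), take $c_T=\beta/(2\cdot4^{T+1})$. Suppose inductively that the earlier on-target limit residuals lie in $[\lambda/2,\lambda]$. Then the coefficients in (2) are nonnegative and have norm at most $c_T\lambda$. The term of degree 0 vanishes, so Lemma 7(a) gives
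$$0\le F_N(\alpha)\le4^{T+1}c_T\lambda/\beta=\lambda/2 .$$
Here we used $\tau(v)\le2^{|v|}$. This closes the induction. All terms of $F_N(w,q)$ are therefore nonnegative, and Lemma 9(a) supplies a positive one when $N\ge\operatorname{Area}(w,q)$.

Theorem 5(a) follows from Theorem 4, Lemma 13(b) and (1). ∎

## Appendix F. Proof of Theorem 5(b)

Let $\Delta(S)$ be the group generated by the $x_g$ with the triangles of $S$ as relators. By Theorem 4(a) and (1), it suffices to show that a fresh word has $x_w\ne x_{s(w)}$ in $\Delta(S)$ with high probability.

We may decrease $\epsilon$ below $1/24$ and add data. After halving $\epsilon$, Lemma 12 lets us take $S$ to be a Bernoulli set of density $p=K^{-1/2-\epsilon}\kappa^{-1/6}$. Put $\zeta=K^{1/2}\kappa^{1/6}$, so that
$$\zeta p=K^{-\epsilon},\qquad \sqrt K\le\zeta\le K^{2/3}.$$

We use Gromov's local-to-global principle (Gromov, 1987; Papasoglu, 1996; Ollivier, 2005).

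**Fact 14** *For every $\epsilon>0$ there are $L_0$ and $\epsilon'>0$ with the following property. Consider any finite presentation whose relators have length 2 or 3. Suppose every reduced van Kampen diagram with $F\le L_0$ faces has boundary length at least $\epsilon F$. Then every trivial word $u$ is a product of at most $|u|/\epsilon'$ conjugates of relators and their inverses.*

Fix $L\ge\max(L_0,(t+1)/\epsilon')$.

**Step 1: obstacles.** Given a set $U\subseteq G$ of *erased* letters, call the other letters, and the slots that hold them, *live*. Let $B$ be a set of $\ell\ge1$ cells with $h$ erased slots and $v$ distinct live letters. The degree of a letter is the number of slots of $B$ that hold it. Define
$$\sigma(B)=\sum_{\text{live } g \text{ in } B}(2-\deg g)=2v-3\ell+h,\qquad\text{so that}\qquad v-\ell=\tfrac12(\ell-h+\sigma).$$
Call $B$ *active* if each cell has at least two live slots, which implies $h\le\ell$. Call an active set *closed* if no live letter has degree 1.

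Suppose an active set has no closed subset. Then we can repeatedly remove a cell that has a live letter of degree 1. Reading the cells in reverse order, these $\ell$ letters are determined by the erased slots and the other $v-\ell$ live letters. We call this *peeling*.

If $h=0$ and all degrees are 2, gluing the triangles along equal letters gives a closed surface. Call $B$ a *sphere* if this surface is the 2-sphere. In a sphere, each triangle is a consequence of the others.

An *obstacle* is a set of at most $L$ cells of one of three kinds:

1. a single cell with exactly one live slot;
2. an active set with no closed subset and with $\sigma<\epsilon\ell$;
3. a minimal closed set that is not a sphere.

Start with $U$ containing only the identity. While $|U|\le\zeta$ and $S$ contains an obstacle, take the first one in a fixed order and erase all its letters. The final set $U(S)$ always has at most $\zeta+3L\le2\zeta$ elements.

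**Step 2: a counting principle.** Suppose that at some moment, possibly the last, every cell of $B\subseteq S$ has a live slot. Then $B$ is disjoint from all obstacles used so far. The run on $S\setminus B$ is identical up to that moment, so the current $U$ lies in $U(S\setminus B)$. For any fixed $B$ with $\ell\le L$ and any tuple $J$ of letters, independence gives
$$\Pr[B\subseteq S,\ J\subseteq U(S\setminus B)]=p^\ell\Pr[J\subseteq U(S)\mid B\cap S=\emptyset]\le2p^\ell\Pr[J\subseteq U(S)].$$
The sum of $\Pr[J\subseteq U(S)]$ over all $i$-tuples $J$ is at most $(2\zeta)^i$.

The *pattern* of $B$ records which slots are erased and which live slots hold equal letters. There are $O(1)$ patterns. Suppose a pattern has a live slot in every cell, and has at most $M$ realizations once the letters in $i$ designated erased slots are given. Then the expected number of sets $B\subseteq S$ that have this pattern at some moment is
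$$O(\zeta^iMp^\ell).\tag{4}$$

**Step 3: few letters are erased.** We check that (4) is $O(\zeta K^{-\epsilon})$ for every obstacle pattern.

*Kind 1.* Designate both erased slots. Then $M=1$, and $\zeta^2p=\zeta K^{-\epsilon}$.

*Kind 2.* Designate all erased slots. Peeling gives $M=K^{v-\ell}$, so
$$\zeta^hK^{(\ell-h+\sigma)/2}p^\ell\le(\zeta p)^\ell K^{\sigma/2}=K^{\sigma/2-\epsilon\ell}.\tag{5}$$
This is at most 1 when $\sigma<\epsilon\ell$.

*Kind 3 with $h\ge1$.* Here $\sigma\le0$. Remove a cell with an erased slot, and designate the other $h-1$ erased slots. The remaining $\ell-1$ cells can be peeled, and the undesignated slot is determined by the two live slots of its cell. So $M=K^{v-\ell+1}$, and
$$\zeta^{h-1}K^{(\ell-h)/2+1}p^\ell\le(K/\zeta)(\zeta p)^\ell\le\zeta K^{-\epsilon}.$$

*Kind 3 with $h=0$ and $\sigma\le-1$.* Remove any cell and peel. Then $M\le K^{(\ell+1)/2}$, so $Mp^\ell\le\sqrt K(\zeta p)^\ell\le\zeta K^{-\epsilon}$.

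*Kind 3 with $h=0$ and $\sigma=0$.* All degrees are 2, so $\ell\ge2$. The surface is connected by minimality. It has Euler characteristic $\chi\le1$ and $V=\chi+\ell/2$ vertices. Fixing the labels on a spanning tree shows that it has $K^{V-1}|\operatorname{Hom}(\pi_1,G)|$ edge labelings satisfying all triangles. The Frobenius–Schur–Mednykh formula (see Mulase and Yu, 2005) gives
$$|\operatorname{Hom}(\pi_1,G)|\le K^{1-\chi}\sum_\varphi(\dim\varphi)^\chi,$$
where $\varphi$ runs over the $\kappa$ irreducible representations of $G$. By Cauchy–Schwarz, $\sum_\varphi\dim\varphi\le\sqrt{K\kappa}$. Hence
$$Mp^\ell\le(\sqrt K\,p)^\ell\sqrt{K\kappa}\le Kp^2\sqrt{K\kappa}=\zeta K^{-2\epsilon}.$$

The expected number of erased letters is therefore $O(\zeta K^{-\epsilon})$. By Markov's inequality, with high probability the run ends with $|U|\le\zeta$ and no obstacle in $S$. Assume this from now on.

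**Step 4: an isoperimetric inequality.** Let $S'$ be a minimal subset of $S$ whose triangles have the same normal closure. It contains no sphere. Let $S''$ consist of the cells of $S'$ with a live slot. Since no obstacle remains, $S''$ is active, and every nonempty $B\subseteq S''$ with at most $L$ cells has no closed subset and satisfies $\sigma(B)\ge\epsilon|B|$.

Setting the erased generators to 1 gives a quotient $\Delta'$ of $\Delta(S)$, with one relator of length 2 or 3 for each cell of $S''$. These relators are cyclically reduced. Indeed, a cancellation would force the third slot to hold the identity, and the cell would be closed.

Take a reduced diagram over $\Delta'$ with $F\le L$ faces. Let $B_i$ be the set of cells that label at least $i$ faces. For a live letter $g$, let $r_g$ count the face sides labeled $g$, and let $m_g$ be the largest number of faces labeled by a single cell containing $g$. Fix a slot holding $g$ in such a cell. Because the diagram is reduced, no two of the $m_g$ sides from this slot are glued to each other. At most $r_g-m_g$ of them are glued to other sides, so at least $2m_g-r_g$ lie on the boundary. The boundary length is thus at least
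$$\sum_g(2m_g-r_g)=\sum_i\sigma(B_i)\ge\epsilon\sum_i|B_i|=\epsilon F .$$
By Fact 14, every word of length $t+1$ that is trivial in $\Delta'$ is a product of at most $L$ conjugates of relators and their inverses.

**Step 5: fresh words.** Call $w$ *good* if its $t$ letters and $s(w)$ are distinct and live. Since $t\ge2$, any two of these $t+1$ elements are independent and uniform. So all but an $O(\zeta/K)$ fraction of words are good.

Suppose a good word satisfies $x_w=x_{s(w)}$ in $\Delta(S)$, and hence in $\Delta'$. Write $x_wx_{s(w)}^{-1}$ as a product of at most $L$ conjugates, and let $B\subseteq S''$ consist of the cells used an odd number of times. The live letters of odd degree in $B$ are exactly the letters of $w$ and $s(w)$. Hence $B$ is nonempty, $\sigma(B)\le t+1$, and $B$ determines $w$ up to $(t+1)!$ choices.

The set $B$ is active and has no closed subset. By (4) and (5), the expected number of such sets is $O(K^{(t+1)/2})=o(K^t)$. So a fresh word satisfies $x_w=x_{s(w)}$ with probability $o(1)$. ∎

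## Appendix G. Proof of Proposition 6 (vector states)

The logit of $(w,q)$ is now the word $h\,x_wy_q^{-1}$, and the rules of this index are
$$y_q\to hx_w,\qquad h\to y_qx_w^{-1},\qquad x_g\to x_{w'}^{-1}h^{-1}y_qx_{w''}^{-1}\quad(w=w'gw'').$$
Every word in the expansion of a logit is a concatenation of *blocks* $z\,u\,z'^{-1}$, where $z,z'$ are vector letters and $u$ is a word in the $x$-letters. Each block evaluates to a scalar. The initial vectors are independent of the matrices, so a block converges in probability to $\tau(u)$ if $z=z'$ and to 0 otherwise. As in Appendix E, the logits converge.

Let $x_g$ act on $Q\times\mathbb Z$ by the bijection
$$(s,i)\cdot x_g=\big(\pi_g(s),\ i+\mathbf 1[\text{the transition }(s,g)\text{ is unobserved}]\big).$$
Put $\omega_h=(s_0,0)$ and $\omega_{y_q}=(q,0)$. Call a block *valid* if $\omega_z\cdot u=\omega_{z'}$, and call a word valid if all its blocks are. A word with nonzero limit is valid.

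If an on-target rule produces a valid word, the original word was valid. For the vector rules this follows from $\omega_h\cdot x_w=\omega_{y_{s(w)}}$. The rule for $x_g$ splits a block $z\,u_1x_gu_2\,z'^{-1}$ into two, whose validity means
$$\omega_z\cdot u_1=\omega_h\cdot x_{w'},\qquad \omega_{y_{s(w)}}\cdot x_{w''}^{-1}u_2=\omega_{z'} .$$
Since $\omega_h\cdot x_{w'}x_g=\omega_{y_{s(w)}}\cdot x_{w''}^{-1}$, these imply $\omega_z\cdot u_1x_gu_2=\omega_{z'}$.

The induction of Appendix E now shows that the off-target limit residuals vanish, and that $F_N(w,q)\ne0$ forces $(s_0,0)\cdot x_w=(q,0)$. A run that uses an unobserved transition ends at a positive level, so all its limit logits are zero. ∎

## References

Anonymous. Structure, not size: The sample and parameter complexity of state tracking in selective state-space models. Manuscript.

S. Antoniuk, T. Łuczak, and J. Świątkowski. Collapse of random triangular groups: a closer look. *Bulletin of the London Mathematical Society*, 46, 2014.

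E. Babson, C. Hoffman, and M. Kahle. The fundamental group of random 2-complexes. *Journal of the American Mathematical Society*, 24, 2011.

P. Balister, F. Illingworth, A. Scott, and Y. Tamitegama. Reconstructing groups. arXiv:2612.23357, 2026.

D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 1993.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

L. Chizat, M. Colombo, X. Fernández-Real, and A. Figalli. Infinite-width limit of deep linear neural networks. *Communications on Pure and Applied Mathematics*, 77, 2024.

A. Costa and M. Farber. The asphericity of random 2-dimensional complexes. *Random Structures & Algorithms*, 46, 2015.

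K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

G. Giapitzakis, K. Fountoulakis, E. Nichani, and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.

W. T. Gowers and J. Long. Partial associativity and rough approximate groups. *Geometric and Functional Analysis*, 30, 2020.

M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.

M. Gromov. Asymptotic invariants of infinite groups. In *Geometric Group Theory*, volume 2. Cambridge University Press, 1993.

J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.

D. Huh. Discovering group structures via unitary representation learning. In *ICLR*, 2025.

D. Huh. Open problem: Separating geometric and algorithmic compression via Cayley-table completion. arXiv:2605.29885, 2026.

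S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

R. Lyndon and P. Schupp. *Combinatorial Group Theory*. Springer, 1977.

G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, and N. Miolane. Sequential group composition: A window into the mechanics of deep learning. arXiv:2602.03655, 2026.

M. A. Mohamadi, Z. Li, L. Wu, and D. J. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. In *ICML*, 2024.

M. Mulase and J. T. Yu. Non-commutative matrix integrals and representation varieties of surface groups in a finite group. *Annales de l'Institut Fourier*, 55, 2005.

Y. Ollivier. *A January 2005 Invitation to Random Groups*. Ensaios Matemáticos 10, 2005.

P. Papasoglu. An algorithm detecting hyperbolicity. In *Geometric and Computational Perspectives on Infinite Groups*, DIMACS Series 25, 1996.

Y. Tian. Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv:2509.21519, 2025.

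D. Voiculescu. Limit laws for random matrices and free products. *Inventiones Mathematicae*, 104, 1991.

A. Żuk. Property (T) and Kazhdan constants for discrete groups. *Geometric and Functional Analysis*, 13, 2003.
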